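\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\one}{\mathbf 1}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bA}{\mathbf A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\ggnn}{G$^2$N$^2$}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\wl}{wl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\title{Weisfeiler and Lehman go symmetric:\\ 3-WL grammars with symmetric variables need rules of length $2^{\Theta(\sqrt n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network \ggnn{} is derived from a six-rule matrix grammar that has the power of the 3-WL test and uses no transposition. A natural further reduction is to store only symmetric matrices, which would nearly halve the matrix memory. We determine the worst-case cost of this reduction on undirected graphs with $n$ nodes. A MATLANG grammar whose matrix variables are symmetric matches 3-WL only if one of its rules has length $2^{\Omega(\sqrt n)}$ and depth $\Omega(\sqrt n)$, and an explicit grammar attains both orders. The same threshold holds for networks. If the pair features of \ggnn{} are symmetrised every $r$ layers, then for $r<\lfloor\sqrt n/80\rfloor$ the model is weaker than 3-WL at every width and depth. For $r\ge 2\lceil\sqrt{2n}\rceil+1$ it matches 3-WL at suitable width and depth, although the test itself may need $\Theta(n)$ rounds. The upper bounds come from an uncertainty principle for anticommuting matrices. The lower bounds come from graphs that encode a chain of quaternion multiplications.
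\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) such as PPGN \cite{maron} reach the power of the third-order Weisfeiler-Lehman test (3-WL) by keeping a feature vector for every ordered pair of nodes. These features dominate the memory of the model. On undirected graphs it is tempting to keep one vector for $(u,v)$ and $(v,u)$ together, and several higher-order models do work with unordered tuples \cite{morris,zhao}.

The algebraic description of 3-WL suggests the same saving. Geerts \cite{geerts} characterised the test by a fragment of the matrix language MATLANG \cite{matlang}. Piquenot et al.\ \cite{g2n2} reduced this fragment to the Context-Free Grammar (CFG)
\begin{equation}\label{eq:source}
V_c\to MV_c \mid \one,\qquad M\to (M\odot M)\mid MM\mid \diag(V_c)\mid A,
\end{equation}
built the network \ggnn{} from it, and studied experimentally whether the reduction is optimal. Their last step drops the transposition on the ground that the other matrix rules preserve symmetry. The step is valid, because a transposition can be pushed down to the symmetric leaves of a word. The words themselves need not be symmetric, as $A\diag(A\one)$ shows on the path with three nodes. This leaves open what a 3-WL grammar would cost if its rules really did preserve symmetry.

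Two earlier results frame the question. Klin, Muzychuk and Reichard \cite{kmr,mrk} showed that $\odot$ and the Jordan product $MN+NM$ do not always generate all the symmetric matrices that 3-WL computes. In the other direction, the test stabilises in $O(n)$ rounds \cite{dn}, so symmetrising once after $O(n)$ rounds is harmless.

We show that the right scale is $\sqrt n$. Our results are: (i) symmetrising the pair colours with a period of about $\sqrt{8n}$ rounds loses nothing on $n$-node graphs (Theorem \ref{thm:upper}); (ii) this period is optimal up to a constant factor (Theorem \ref{thm:lower}); (iii) the optimal rule length of a symmetric grammar matching 3-WL on $n$-node graphs is $2^{\Theta(\sqrt n)}$, and the optimal rule depth is $\Theta(\sqrt n)$ (Theorems \ref{thm:long} and \ref{thm:grammar}); (iv) the bounds on the period hold for \ggnn{} when its width and depth are unrestricted (Theorem \ref{thm:gnn}).

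Section \ref{sec:def} defines symmetric grammars and periodic tests. Section \ref{sec:main} proves the threshold and relates it to earlier work. Section \ref{sec:cons} treats grammars and networks.

\section{From MATLANG and Weisfeiler-Lehman to symmetric grammars and periodic tests}\label{sec:def}

All graphs are simple, undirected and unlabelled. An \emph{expression} is a well-typed formula whose leaves are the adjacency matrix $A$, the all-one vector $\one$, real constants, and arguments. An argument is an $n\times n$ matrix, a column, a row or a scalar. The operations are those of MATLANG: sum, scalar multiplication, matrix product, Hadamard product $\odot$, transposition, trace, $\diag$, and arbitrary pointwise functions of any arity. We also count $\sym(M)=M+M^\top$ as one operation.

\begin{defin}[Symmetric grammar]
A \emph{grammar} has typed variables, a scalar start variable, and rules $X\to e(X_1,\dots,X_p)$ where $e$ is an expression. An argument may occur several times in $e$, in which case all its occurrences receive the same word. In a CFG each argument occurs once. The grammar is \emph{symmetric} if every word derived from a matrix variable evaluates to a symmetric matrix on every graph. It is \emph{$n$-complete} if any two $n$-node graphs distinguished by 3-WL give different values to one of its sentences.
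\end{defin}

Matrices that are not symmetric may thus appear inside a rule, but they cannot be passed to the next rule. Examples are the rules $M\to\sym(M_1M_2)$ and $M\to M_1M_2M_1$.

The \emph{length} of a rule is its number of leaves and operations. Its \emph{depth} is the largest number of nested matrix products. Its \emph{degree} is defined inductively: $A$ and the arguments have degree $1$, the other leaves have degree $0$, a matrix product adds the degrees of its operands, and every other operation takes their maximum. The degree is at most the length and at most $2^{\text{depth}}$. For a polynomial rule it is also at most the usual formal degree.

To compare two $n$-node graphs $G$ and $H$, we work with real functions on $\Omega=V(G)^2\sqcup V(H)^2$. Such a function is a pair of matrices, which we also view as one block-diagonal matrix. We write $\bI,\bJ,\bA$ for the pairs of identity, all-one and adjacency matrices, and $1_C$ for the indicator of $C\subseteq\Omega$. A set of pairs \emph{separates} $G$ and $H$ if it has a member whose two components have different sums of entries.

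\begin{defin}[Colour space and periodic test]
A \emph{colour space} is a linear space of functions on $\Omega$ that contains $\bI$ and $\bJ$ and is closed under $\odot$ and transposition. For a colour space $W$, let $\wl(W)$ be the smallest colour space containing all products $MN$ with $M,N\in W$, and let $\sym(W)$ be the colour space of symmetric members of $W$.

Starting from $\spn\{\bI,\bJ,\bA\}$, let $\cW$ be the limit of iterating $\wl$. For $r\ge1$, let $\cS_r$ be the limit of iterating $\sym\circ\wl^r$. The \emph{test of period $r$} distinguishes $G$ and $H$ if $\cS_r$ separates them.
\end{defin}

Both sequences are increasing, so the limits exist, and $\cS_r\subseteq\sym(\cW)$. A colour space consists of all functions that are constant on the \emph{classes} of some partition of $\Omega$, and transposition permutes these classes \cite[Propositions 1.2 and 1.3]{mrk}. In particular it is closed under pointwise functions.

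The entry $(1_D1_{D'})_{uv}$ counts the nodes $w$ with $(u,w)\in D$ and $(w,v)\in D'$. Hence $\wl$ is one round of the folklore test 2-FWL, which is equivalent to 3-WL \cite{cfi,maron}. So 3-WL distinguishes $G$ and $H$ exactly when $\cW$ separates them. Since transposition preserves sums, this happens exactly when $\sym(\cW)$ separates them.

A \emph{fibre} of a colour space is a set $X$ of nodes such that $\{(u,u):u\in X\}$ is a class. We write $P_X$ for the indicator of this class. The spaces $\cW$ and $\cS_r$ with $r\ge2$ contain $(\bA P_X\bA)\odot\bI$, whose diagonal counts the neighbours in $X$. In these spaces, the nodes of a fibre therefore have the same stable 1-WL colour.

\section{From 3-WL to the $\sqrt n$ threshold}\label{sec:main}

The argument has three steps: \textbf{(1) bounding the number of consecutive rounds that reveal nothing symmetric, (2) building graphs with a long run of such rounds, (3) tracking how matrix products advance along this run.}

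\subsection{From oriented classes to anticommuting matrices}

The upper bound depends only on the size of the 1-WL colour classes.

\begin{thm}[A period of order $\sqrt n$ suffices]\label{thm:upper}
Suppose that every stable 1-WL colour class of $G$ and of $H$ has at most $\kappa$ nodes. If $r\ge2\lceil\sqrt{2\kappa}\rceil+1$, then $\cS_r=\sym(\cW)$. In particular, for $r\ge2\lceil\sqrt{2n}\rceil+1$ the test of period $r$ is equivalent to 3-WL on $n$-node graphs.
\end{thm}

\begin{proof}
Put $L=\lceil\sqrt{2\kappa}\rceil$, $\cS=\cS_r$ and $W_t=\wl^t(\cS)$. Since $\cS$ is a fixed point,
\begin{equation}\label{eq:fixed}
\sym(W_t)=\cS\qquad(0\le t\le r).
\end{equation}
It suffices to show that $W_{2L}=W_{2L-1}$. Indeed, this space is then stable under $\wl$, contains $\bA$ and lies in $\cW$. So it equals $\cW$, and \eqref{eq:fixed} concludes. Assume that $W_{2L}\ne W_{2L-1}$.

\emph{Step 1: classes can only be oriented.} Let $t\le r$, and let $D$ be a class of $W_t$ inside a class $C$ of $\cS$. By \eqref{eq:fixed}, $D\cup D^\top=C$. So $C$ either remains a class or splits into two halves $D$ and $D^\top$. In the second case, let $\tau(C)$ be the round at which it splits, and let $K_C=1_D-1_{D^\top}$. Then
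\[
W_t=\cS\oplus\spn\{K_C:\tau(C)\le t\}.
\]
The matrices $K_C$ are skew and have disjoint supports. For the inner product $\langle M,N\rangle=\Tr(M^\top N)$, this gives
\begin{equation}\label{eq:perp}
K_C\perp W_t\qquad\text{for } t<\tau(C).
\end{equation}

\emph{Step 2: one fibre is active at every round.} For fibres $X,Y$ of $\cS$, the space $W_1$ contains $(P_X\bJ)\odot(\bJ P_Y)$. So each class of $W_1$ lies in a single set $X\times Y$. A class $C$ of $\cS$ that does not lie in some $X\times X$ therefore has $\tau(C)=1$.

Suppose that $C\subseteq X\times X$ and $\tau(C)=t\ge3$. There are classes $D,D'$ of $W_{t-1}$ such that $1_D1_{D'}$ is not constant on $C$. Then $D\subseteq X\times Y$ and $D'\subseteq Y\times X$ for some fibre $Y$. They are not both classes of $W_{t-2}$, since their product would then lie in $W_{t-1}$ and be constant on $C$. So one of them is a half of a class $C'$ with $\tau(C')=t-1\ge2$. This forces $Y=X$ and $C'\subseteq X\times X$.

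Descending from round $2L$, we find a fibre $X$ and classes $C_1,\dots,C_L\subseteq X\times X$ with $\tau(C_i)=2i$. Write $K_i=K_{C_i}$.

\emph{Step 3: the $K_i$ anticommute.} Let $i<j$ and $N=K_iK_j+K_jK_i$. This matrix is symmetric and lies in $W_{2j+1}\subseteq W_r$, so $N\in\cS$. Hence $K_i^\top N\in W_{2i+1}\subseteq W_{2j-1}$. By \eqref{eq:perp},
\[
\langle N,N\rangle=2\langle K_iK_j,N\rangle=2\langle K_j,K_i^\top N\rangle=0 .
\]

\emph{Step 4: their triple products vanish.} Let $i<j<l$ and $N=K_iK_jK_l$. By Step 3, $N^\top=-K_lK_jK_i=N$. Since $K_iK_j\in W_{2l}$, we have $N\in W_{2l+1}\subseteq W_r$, so again $N\in\cS$. Hence $K_i^\top N\in W_{2j}$, and $K_j^\top K_i^\top N\in W_{2j+1}\subseteq W_{2l-1}$. By \eqref{eq:perp},
\[
\langle N,N\rangle=\langle K_l,K_j^\top K_i^\top N\rangle=0 .
\]

\emph{Step 5: counting.} The matrix $(1_{C_i}1_{C_i})\odot\bI$ lies in $\cS$. So $C_i$ is a regular graph on $X$, of some valency $d_i\ge1$. The $C_i$ are disjoint and have no loops, and each node of $X$ shares its graph with at most $\kappa-1$ other nodes of $X$. Therefore $\sum_i d_i<\kappa$.

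Consider $B_i=K_i^\top K_i/d_i^2=-K_i^2/d_i^2$ as an operator on $\mathbb R^X$. Each row and column of $K_i$ indexed by $X$ has exactly $d_i$ nonzero entries, all equal to $\pm1$. So $B_i$ has its eigenvalues in $[0,1]$ and has trace $|X|/d_i$. By Step 3 the symmetric operators $B_i$ commute, so they have a common eigenbasis. By Steps 3 and 4, any three distinct $B_i$ have product zero. Each basis vector is thus killed by all but at most two of them. Taking the trace of $\sum_iB_i$ gives $\sum_i1/d_i\le2$. The Cauchy-Schwarz inequality now yields
\[
L^2\le\Big(\sum_i d_i\Big)\Big(\sum_i\frac1{d_i}\Big)<2\kappa,
\]
which contradicts the choice of $L$.
\end{proof}

\subsection{From sign matrices to the graphs $G_T$ and $H_T$}

Step 5 indicates what a hard instance should contain: about $\sqrt n$ skew matrices, each of valency and rank about $\sqrt n$. We arrange such matrices in stages, so that each stage can be reached only by multiplying two matrices of the previous stage.

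Fix $T\ge2$ and $n\ge(80T)^2$. Let $k$ be minimal with $2^k\ge36T$, and let $Q=\mathbb F_2^k$, with its standard basis $\varepsilon_1,\dots,\varepsilon_k$ and dot product. Both graphs have the same node set. It consists of \emph{main nodes} $(u,x)\in Q\times Q$, \emph{auxiliary nodes} $w_{u,i}$ with $u\in Q$ and $0\le i\le k$, and isolated nodes that bring the total to $n$. This is possible because $k\ge7$ and $2^k<72T$, so that $4^k+(k+1)2^k\le\frac{17}{16}4^k<(80T)^2$.

For $q,\chi,z\in Q$, let $F(q,\chi,z)$ be the $n\times n$ matrix with entries
\[
F(q,\chi,z)_{(u,x),(v,y)}=(-1)^{\chi\cdot(x+y)+z\cdot u}\qquad\text{if } u+v=q,
\]
and zeros elsewhere. We call $q$ its \emph{shift} and $\chi$ its \emph{frequency}.

Partition the nodes into \emph{cells}: the sets $\{u\}\times Q$, and singletons for all other nodes. The group $Q$ acts by translating the index $u$ of main and auxiliary nodes and fixing the isolated nodes. Let $\cB$ be the space of matrices that are invariant under this action and constant on each product of two cells. Put
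\[
\cD=\cB+\spn\{F(0,\chi,0):\chi\in Q\}.
\]
The next two propositions are proved in Appendix \ref{app}.

\begin{prop}\label{prop:rules}
With $[\,\cdot\,]$ equal to $1$ or $0$ as the condition holds or fails,
\begin{align*}
F(q,\chi,z)\,F(q',\chi',z')&=[\chi=\chi']\;2^k(-1)^{z'\cdot q}\,F(q+q',\chi,z+z'),\\
F(q,\chi,z)\odot F(q',\chi',z')&=[q=q']\;F(q,\chi+\chi',z+z'),\\
F(q,\chi,z)^\top&=(-1)^{z\cdot q}F(q,\chi,z).
\end{align*}
The space $\cD$ contains the identity $I$, the all-one matrix $J$ and every $F(q,0,0)$. It is closed under both products and transposition. If $E=F(q,\chi,z)$ with $q,\chi\neq0$ and $M\in\cD$, then $ME$, $EM$ and $M\odot E$ are scalar multiples of $E$, and $JE=EJ=0$.
\end{prop}

\begin{prop}\label{prop:choice}
There are vectors $a_0,\gamma_0$ and $b_t,c_t,\alpha_t,\beta_t,\gamma_t$ $(1\le t\le T)$ in $Q$ with the following properties, where $a_t=b_t+c_t$.
\begin{enumerate}
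\item The vector $a_0$ and the $5T$ vectors $b_t,\ c_t,\ a_t,\ a_{t-1}+b_t,\ a_{t-1}+c_t$ are distinct and nonzero.
\item The following $9T$ vectors are distinct and nonzero:
\begin{gather*}
\alpha_t,\quad\beta_t,\quad\gamma_t,\quad\alpha_t+\beta_t,\quad\alpha_t+\gamma_t,\quad\beta_t+\gamma_t,\\
\gamma_{t-1}+\alpha_t,\quad\gamma_{t-1}+\beta_t,\quad\gamma_{t-1}+\alpha_t+\beta_t .
\end{gather*}
\end{enumerate}
\end{prop}

\paragraph{Triples.} Let $\Sigma$ be the set of vectors in item 1. Define $\pi:\Sigma\to\mathbb F_2$ to be $1$ on all $b_t$, on all $c_t$ and on $a_1,\dots,a_{T-1}$, and $0$ elsewhere. For each $1\le t\le T$ we define three \emph{triples} of matrices, one for each line of the table.
\[
\begin{array}{c|ccc}
\text{frequency}&\multicolumn{3}{c}{\text{shifts}}\\\hline
\alpha_t&a_{t-1}&b_t&a_{t-1}+b_t\\
\beta_t&a_{t-1}&c_t&a_{t-1}+c_t\\
\gamma_t&b_t&c_t&a_t
\end{array}
\]
Consider a line with frequency $\chi$ and shifts $p,q,p+q$. Since $p$ and $q$ are linearly independent, we can choose $z,z'\in Q$ with
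\[
z\cdot p=\pi(p),\quad z\cdot q=0,\quad z'\cdot q=\pi(q),\quad z'\cdot p=\pi(p)+\pi(q)+\pi(p+q).
\]
The triple consists of $E(p,\chi)=F(p,\chi,z)$, $E(q,\chi)=F(q,\chi,z')$ and $E(p+q,\chi)=F(p+q,\chi,z+z')$. By Proposition \ref{prop:rules}, the product of two distinct members is $\pm2^k$ times the third. A member is skew if $\pi$ is $1$ on its shift, and symmetric otherwise. For $t<T$ the three members of frequency $\gamma_t$ are skew, and up to scaling they multiply like the quaternion units.

\paragraph{Hadamard groups.} For $q\in\Sigma$, the matrices $E(q,\cdot)$ generate a group $\Gamma_q$ under $\odot$, with unit $F(q,0,0)$. Every element of $\Gamma_q$ is symmetric or skew, and the symmetric ones form a subgroup $\Gamma_q^+$. The next table lists these groups.
\[
\begin{array}{c|c|c|c}
q&\text{frequencies of the generators}&|\Gamma_q|&|\Gamma_q^+|\\\hline
a_0&\alpha_1,\beta_1&4&4\\
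a_t\ (0<t<T)&\gamma_t,\alpha_{t+1},\beta_{t+1}&8&4\\
a_T&\gamma_T&2&2\\
b_t&\alpha_t,\gamma_t&4&2\\
c_t&\beta_t,\gamma_t&4&2\\
a_{t-1}+b_t&\alpha_t&2&2\\
a_{t-1}+c_t&\beta_t&2&2
\end{array}
\]
Let $\cE$ be the set of non-unit elements of all the $\Gamma_q$. Item 2 of Proposition \ref{prop:choice} gives the following property.
\begin{equation}\label{eq:freq}
\parbox{0.82\textwidth}{Every member of $\cE$ has nonzero frequency, and two distinct members have the same frequency only if they belong to the same triple.}
\end{equation}

\paragraph{The graphs.} Let $A_q$ be the average of the elements of $\Gamma_q^+$. It is the indicator of the node pairs at which all these elements equal $1$. So it is a symmetric $0/1$ matrix with zero diagonal, and different $A_q$ have disjoint supports.

Let $A_{\rm aux}\in\cB$ be the adjacency matrix of the following edges: $w_{u,0}$ is joined to every $(u,x)$, and for $1\le i\le k$ the node $w_{u,i}$ is joined to $w_{u,i-1}$ and to $w_{u+\varepsilon_i,i}$. With $Z=E(a_T,\gamma_T)$, the graphs $G_T$ and $H_T$ have adjacency matrices
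\[
A_G=A_{\rm aux}+\sum_{q\in\Sigma}A_q,\qquad A_H=A_G-Z .
\]
The only difference is that the block $\frac12(F(a_T,0,0)+Z)$ of $G_T$ becomes $\frac12(F(a_T,0,0)-Z)$ in $H_T$.

\begin{prop}\label{prop:dist}
3-WL distinguishes $G_T$ and $H_T$.
\end{prop}

\begin{proof}
Call a matrix $M$ \emph{available} if $(M,M)\in\cW$. Available matrices form a linear space that is closed under both products and transposition.

Each block with $|\Gamma_q^+|=2$ gives $2^{k-1}$ neighbours to every main node. In both graphs, the main nodes are therefore exactly those of degree greater than $2^k+1$. The nodes $w_{u,i}$ are those at distance $i+1$ from the main nodes. These sets are unions of 1-WL colour classes, so their diagonal indicators $P_*$ and $P_i$ are available.

Let $N_i=P_*AP_0AP_1\cdots AP_i$. In both graphs $N_iAN_i^\top=F(\varepsilon_i,0,0)$ for $1\le i\le k$. Taking products, every $F(q,0,0)$ is available. Hadamard products with $\bA$ then show that $A_q$ is available for $q\ne a_T$, and that $(Z,-Z)\in\cW$. If $q\neq a_T$ and $|\Gamma_q^+|=2$, the non-unit element $2A_q-F(q,0,0)$ of $\Gamma_q^+$ is available too.

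We show by induction that $E(a_t,\gamma_t)$ is available for $1\le t\le T$. Put $Y=A_{a_0}$ if $t=1$, and $Y=E(a_{t-1},\gamma_{t-1})\odot A_{a_{t-1}}$ otherwise. In both cases $Y$ is available. It is the average of four matrices of distinct frequencies, which include $E(a_{t-1},\alpha_t)$ and $E(a_{t-1},\beta_t)$. So $Y\,E(a_{t-1}+b_t,\alpha_t)$ is a nonzero multiple of $E(b_t,\alpha_t)$. A Hadamard product with the non-unit element of $\Gamma_{b_t}^+$ turns this into $E(b_t,\gamma_t)$. In the same way $E(c_t,\gamma_t)$ is available. The product of these two matrices is $\pm2^kE(a_t,\gamma_t)$.

For $t=T$ we get $(Z,Z)\in\cW$. Its Hadamard product with $(Z,-Z)$ is $(F(a_T,0,0),-F(a_T,0,0))$, whose components have different sums.
\end{proof}

\subsection{From $G_T$ and $H_T$ to the lower bound}

Give \emph{level} $0$ to the symmetric members of $\cE$. Give level $t-1$ to the skew members with shift $a_{t-1}$, $b_t$ or $c_t$. This covers all of $\cE$. Put $\hat Z=(Z,-Z)$, put $\hat E=(E,E)$ for the other $E\in\cE$, and let $\hat\cD=\{(M,M):M\in\cD\}$. For $0\le t\le T-1$, define
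\[
\Lambda_t=\hat\cD+\spn\{\hat E: E\in\cE\text{ has level at most }t\}.
\]

\begin{prop}\label{prop:filtration}
The spaces $\Lambda_0\subseteq\dots\subseteq\Lambda_{T-1}$ have the following properties.
\begin{enumerate}
\item Each $\Lambda_t$ is a colour space that contains $\bA$ and does not separate $G_T$ and $H_T$.
\item $\sym(\Lambda_t)$, $\bJ\Lambda_t$ and $\Lambda_t\bJ$ are contained in $\Lambda_0$.
\item Let $s,t\le T-2$. Then $\Lambda_s\Lambda_t\subseteq\Lambda_{\max(s,t)}$ if $s\ne t$, and $\Lambda_t\Lambda_t\subseteq\Lambda_{t+1}$.
\end{enumerate}
\end{prop}

\begin{proof}
For each $q\ne a_T$, the generators of $\Lambda_t$ with shift $q$ form, together with the unit, a copy of $\Gamma_q$ or of $\Gamma_q^+$. For $q=a_T$, we have $\hat Z\odot\hat Z\in\hat\cD$. With Proposition \ref{prop:rules}, this shows that $\Lambda_t$ is a colour space. It contains $\bA$ by construction. Each generator has components with equal sums, because the entries of $Z$ sum to zero. This proves item 1.

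Item 2 holds because the generators of positive level are skew and are annihilated by $\bJ$, while $\Lambda_0$ is closed under transposition and under multiplication by $\bJ$.

For item 3, take a generator of $\Lambda_s$ and a generator of $\Lambda_t$. If one of them is in $\hat\cD$, their product is in $\hat\cD$ or is a multiple of the other. The square of any $\hat E$ is in $\hat\cD$. By \eqref{eq:freq}, every other nonzero product comes from two distinct members of a triple. The levels in the triples are
\[
\begin{array}{ll}
(j-1,\ j-1,\ 0)&\text{for the frequencies }\alpha_j\text{ and }\beta_j,\\
(j-1,\ j-1,\ j)&\text{for the frequency }\gamma_j\text{ with }j<T,\\
(T-1,\ T-1,\ 0)&\text{for the frequency }\gamma_T.
\end{array}
\]
The last triple is the one containing $Z$. It does not occur, since only one of its members has level at most $T-2$. So the product is a multiple of $\hat E$, where $E$ is the third member of the triple. The level of $E$ exceeds that of both factors only in the second line, when both factors have level $j-1$. In that case $j\le\min(s,t)+1$.
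\end{proof}

\begin{thm}[A period of order $\sqrt n$ is necessary]\label{thm:lower}
If $1\le r<\lfloor\sqrt n/80\rfloor$, there are two $n$-node graphs that are distinguished by 3-WL but not by the test of period $r$.
\end{thm}

\begin{proof}
Take $G_T$ and $H_T$ with $T=\lfloor\sqrt n/80\rfloor$. By Proposition \ref{prop:filtration}, $\wl^r(\Lambda_0)\subseteq\Lambda_r$ and $\sym(\Lambda_r)\subseteq\Lambda_0$. Hence $\cS_r\subseteq\Lambda_0$, which does not separate the graphs. Proposition \ref{prop:dist} concludes.
\end{proof}

\subsection{Discussion: the threshold in the Weisfeiler-Lehman literature}

\paragraph{Positioning w.r.t.\ Jordan schemes.}
This is the closest earlier work. Cameron \cite{cameron} asked whether a symmetric colouring that is stable under the Jordan product must be the symmetrisation of a colouring that is stable under $\wl$. Counterexamples, called proper Jordan schemes, were found in \cite{kmr,mrk}. Further ones appear in \cite{hy,suda}. These results concern one fixed symmetric operation, which the test of period $1$ already includes. Theorem \ref{thm:lower} allows $\Omega(\sqrt n)$ unrestricted rounds between symmetrisations, and Theorem \ref{thm:upper} shows that no example can resist more than $O(\sqrt n)$.

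Our blocks are defined by hyperplanes, as in the construction of Fon-Der-Flaass \cite{fdf} that \cite{mrk} adapts. Quaternion sign patterns over elementary abelian $2$-groups are used by Hanaki and Yoshikawa \cite{hy} to build a proper Jordan scheme of order $16$.

\paragraph{Positioning w.r.t.\ round and size bounds.}
The worst-case number of rounds of 2-FWL is $\Theta(n)$, by F\"urer \cite{furer} and by D\"oring and Neuen \cite{dn}. So Theorem \ref{thm:upper} cannot be obtained by waiting for the test to stabilise. Like \cite{lps,dn}, we treat a colouring as a space of matrices. Step 5 of the proof is a matrix analogue of the uncertainty principle of Donoho and Stark \cite{ds}.

Hiding a single sign change goes back to Cai, F\"urer and Immerman \cite{cfi}, and simulating two-input gates by refinement goes back to Grohe \cite{grohe}. Exponential lower bounds are known for the size of a distinguishing pattern of bounded treewidth \cite{lv}. Such a pattern corresponds to a whole sentence, and the short rules of \eqref{eq:source} generate arbitrarily long sentences. Theorem \ref{thm:long} below bounds the size of a single rule, however long the derivations are.

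\section{Consequences for grammars and for \ggnn}\label{sec:cons}

This section answers three questions. \textbf{Q1} and \textbf{Q2} concern the rules of symmetric grammars, and \textbf{Q3} concerns the network.

To place all MATLANG values in the spaces $\Lambda_t$, we \emph{represent} a column $v$ by $v\one^\top$, a row $w$ by $\one w$, a scalar $s$ by $sJ$, and a matrix by itself, separately in each graph. Matrix-matrix, matrix-column, row-matrix and row-column products become products of representations. Outer products and products with a scalar become Hadamard products. The operation $\diag$ on a column becomes a Hadamard product with $I$, and $\Tr(M)$ becomes $J(M\odot I)J$. By Proposition \ref{prop:filtration}, every operation other than the matrix product thus preserves each $\Lambda_t$.

The representation $N$ of a vector or scalar satisfies $N=N\bJ/n$ or $N=\bJ N/n$. Item 2 of Proposition \ref{prop:filtration} therefore gives the following fact.
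\begin{equation}\label{eq:reset}
\text{A symmetric matrix, vector or scalar represented in $\Lambda_{T-1}$ is represented in $\Lambda_0$.}
\end{equation}

\subsection*{Q1: How long must the rules of a symmetric grammar be?}

\begin{thm}[Lower bound on rules]\label{thm:long}
Let $T=\lfloor\sqrt n/80\rfloor\ge2$. Every $n$-complete symmetric grammar has a rule of degree at least $2^{T-1}$. This rule has length at least $2^{T-1}$ and depth at least $T-1$.
\end{thm}

\begin{proof}
We evaluate expressions on $G_T$ and $H_T$. An expression of degree $0$ is represented in $\spn\{\bI,\bJ\}$, and multiplication by such a pair preserves each $\Lambda_t$.

Let $e$ have degree $d$ with $1\le d<2^{T-1}$, and let its arguments be represented in $\Lambda_0$. We claim that its value is represented in $\Lambda_{\lfloor\log_2d\rfloor}$. We use induction on $e$. By the remarks above, the only case to check is a matrix product of subexpressions of positive degrees $d_1$ and $d_2$, with $d=d_1+d_2$. Put $s=\lfloor\log_2d_1\rfloor$ and $t=\lfloor\log_2d_2\rfloor$, which are both at most $T-2$. If $s\ne t$, the product is represented in $\Lambda_{\max(s,t)}$. If $s=t$, it is represented in $\Lambda_{t+1}$, and $d\ge2^{t+1}$. This proves the claim.

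Now suppose that all rules of a symmetric grammar have degree less than $2^{T-1}$. By the claim, \eqref{eq:reset} and induction on derivations, every word derived from a variable is represented in $\Lambda_0$. A sentence with values $s_G$ and $s_H$ thus satisfies $(s_GJ,s_HJ)\in\Lambda_0$. Since $\Lambda_0$ does not separate the graphs, $s_G=s_H$. By Proposition \ref{prop:dist}, the grammar is not $n$-complete.
\end{proof}

The theorem puts no limit on the number of rules or variables, nor on the number of terms in a sum. In particular, polynomial MATLANG layers that store only symmetric matrices, vectors and scalars need formal degree $2^{\Omega(\sqrt n)}$ to match 3-WL.

\subsection*{Q2: Is this length attained?}

Define strings by $e_0=M$ and $e_{t+1}=(M\odot(e_te_t))$. As in any CFG, the occurrences of $M$ are rewritten independently.

\begin{thm}[A matching symmetric CFG]\label{thm:grammar}
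For $r=2\lceil\sqrt{2n}\rceil+1$, the CFG
\[
S\to\one^\top M\one,\qquad M\to\sym(e_r\odot e_r)\mid\diag(\one)\mid\one\one^\top\mid A
\]
is symmetric and $n$-complete. Its rules have depth at most $r$ and length less than $2^{r+3}$.
\end{thm}

\begin{proof}
Symmetry is clear. The bounds hold because $e_t$ has depth $t$ and length $2^{t+2}-3$.

Fix two $n$-node graphs, and let $U_t$ be the span of the values of the words derived from $e_t$. By multilinearity,
\[
U_{t+1}=\spn\{N\odot(XY): N\in U_0,\ X,Y\in U_t\}.
\]
The space $U_0$ consists of symmetric pairs and contains $\bI,\bJ,\bA$. By induction, each $U_t$ is closed under transposition, and both $U_t$ and $U_tU_t$ are contained in $U_{t+1}$.

The first rule for $M$ gives $\sym(X\odot Y)\in U_0$ for all $X,Y\in U_r$. This has three consequences:
\begin{itemize}
\item the symmetric members of $U_r$ lie in $U_0$ (take $Y=\bJ$);
\item $U_0$ is closed under $\odot$, so $U_0\odot U_t\subseteq U_t$ for all $t$;
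\item the Hadamard product of two skew members of $U_r$ lies in $U_0$.
\end{itemize}
Splitting matrices into symmetric and skew parts, we see that $U_t$ is closed under $\odot$ for $t\le r$. So these $U_t$ are colour spaces, and $\wl(U_t)\subseteq U_{t+1}$ for $t<r$. It follows that $\sym(\wl^r(U_0))\subseteq U_0$. Hence $U_0$ contains $\cS_r$, which equals $\sym(\cW)$ by Theorem \ref{thm:upper}.

If 3-WL distinguishes the graphs, then $U_0$ separates them. Some word derived from $M$ then has different sums on the two graphs, and the rule for $S$ turns it into a distinguishing sentence.
\end{proof}

\subsection*{Q3: How often can \ggnn{} be symmetrised?}

A layer of \ggnn{} \cite{g2n2} updates a stack $\mathcal C$ of matrices and a stack $\mathcal H$ of columns by
\begin{align*}
\mathcal C'&=\mathrm{MLP}_M\big(\mathcal C\,\|\,L_1(\mathcal C)\cdot L_2(\mathcal C)\,\|\,L_3(\mathcal C)\odot L_4(\mathcal C)\,\|\,\diag L_6(\mathcal H)\big),\\
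\mathcal H'&=\mathrm{MLP}_{V_c}\big(\mathcal H\,\|\,L_5(\mathcal C)\cdot L_7(\mathcal H)\big).
\end{align*}
The $L_i$ form linear combinations of slices, products are taken slice by slice, and the MLPs act pointwise. The inputs are $A$ and $\one$. The readout sums the node features, the diagonal features and the off-diagonal features. We say that the network has \emph{period $r$} if, after every $r$-th layer, each slice $M$ of $\mathcal C$ is replaced by $\frac12\sym(M)$.

\begin{thm}[Expressive power of symmetrised \ggnn]\label{thm:gnn}
If $1\le r<\lfloor\sqrt n/80\rfloor$, there are two $n$-node graphs that 3-WL distinguishes and that no \ggnn{} of period $r$ distinguishes. If $r\ge2\lceil\sqrt{2n}\rceil+1$, some \ggnn{} of period $r$, with ReLU MLPs and with widths and depth depending on $n$ and $r$, distinguishes all pairs of $n$-node graphs that 3-WL distinguishes.
\end{thm}

\begin{proof}
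For the first statement, take $G_T$ and $H_T$ with $T=\lfloor\sqrt n/80\rfloor$. A layer has depth $1$. So if all features are represented in $\Lambda_0$, then $j\le r$ layers later they are represented in $\Lambda_j$. By \eqref{eq:reset}, they are back in $\Lambda_0$ after the symmetrisation. All features thus stay in the colour space $\Lambda_{T-1}$, and so do their diagonal and off-diagonal parts. This space does not separate the graphs, so the readouts agree.

For the second statement, name the colours consistently across the finitely many $n$-node graphs. Use the first $r$ layers to produce and keep the slices $I$, $J$ and $A$. Suppose that the slices span the indicators of the current colours. Then $L_1$ and $L_2$ can list all pairs of these indicators, and the resulting products at $(u,v)$ determine the next 2-FWL colour of $(u,v)$. A ReLU network of sufficient width interpolates any function on a finite set, so $\mathrm{MLP}_M$ can output the indicators of the new colours.

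One layer therefore implements $\wl$, and the symmetrisation implements $\sym$. For any pair of graphs the dimension of a colour space is at most $2n^2$, so $2n^2$ periods reach $\cS_r$. Theorem \ref{thm:upper} concludes.
\end{proof}

\section{Conclusion}

The grammar of \ggnn{} can do without transposition, but its short rules depend on storing matrices that are not symmetric. With symmetric variables, matching 3-WL on $n$-node graphs takes rules of length $2^{\Theta(\sqrt n)}$ and depth $\Theta(\sqrt n)$. For the network, it takes $\Theta(\sqrt n)$ consecutive layers between symmetrisations.

These are worst-case statements about distinguishing power. The hard graphs are large, and we have not optimised the constants. Theorem \ref{thm:upper} also shows that a constant period suffices when the 1-WL colour classes have bounded size. We do not know the optimal period for graphs of bounded degree.

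\begin{thebibliography}{99}

\bibitem{maron} H.~Maron, H.~Ben-Hamu, H.~Serviansky and Y.~Lipman. Provably powerful graph networks. In \emph{NeurIPS}, 2019.

\bibitem{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.

\bibitem{zhao} L.~Zhao, L.~H\"artel, N.~Shah and L.~Akoglu. A practical, progressively-expressive GNN. In \emph{NeurIPS}, 2022.

\bibitem{geerts} F.~Geerts. On the expressive power of linear algebra on graphs. \emph{Theory of Computing Systems}, 65, 2021.

\bibitem{matlang} R.~Brijder, F.~Geerts, J.~Van den Bussche and T.~Weerwag. On the expressive power of query languages for matrices. \emph{ACM Trans. Database Syst.}, 44(4), 2019.

\bibitem{g2n2} J.~Piquenot, A.~Moscatelli, M.~B\'erar, P.~H\'eroux, J.-Y. Ramel, R.~Raveaux and S.~Adam. G$^2$N$^2$: Weisfeiler and Lehman go grammatical. arXiv:2303.01590, 2023.

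\bibitem{kmr} M.~Klin, M.~Muzychuk and S.~Reichard. Proper Jordan schemes exist. First examples, computer search, patterns of reasoning. An essay. arXiv:1911.06160, 2019.

\bibitem{mrk} M.~Muzychuk, S.~Reichard and M.~Klin. Jordan schemes. \emph{Israel J. Math.}, 249:309--342, 2022. Numbering as in arXiv:1912.04551.

\bibitem{dn} S.~D\"oring and D.~Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.

\bibitem{cfi} J.-Y. Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4):389--410, 1992.

\bibitem{cameron} P.~J. Cameron. Coherent configurations, association schemes and permutation groups. In \emph{Groups, Combinatorics and Geometry (Durham, 2001)}, pages 55--71. World Scientific, 2003.

\bibitem{hy} A.~Hanaki and M.~Yoshikawa. On new proper Jordan schemes related to quaternion and octonion algebras. arXiv:2509.01865, 2025.

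\bibitem{suda} S.~Suda. A construction of proper Jordan schemes of rank 5. arXiv:2611.30231, 2026.

\bibitem{fdf} D.~G. Fon-Der-Flaass. New prolific constructions of strongly regular graphs. \emph{Advances in Geometry}, 2:301--306, 2002.

\bibitem{furer} M.~F\"urer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. In \emph{ICALP}, 2001.

\bibitem{lps} M.~Lichter, I.~Ponomarenko and P.~Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. In \emph{LICS}, 2019.

\bibitem{ds} D.~L. Donoho and P.~B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49(3):906--931, 1989.

\bibitem{grohe} M.~Grohe. Equivalence in finite-variable logics is complete for polynomial time. \emph{Combinatorica}, 19(4):507--532, 1999.

\bibitem{lv} M.~Lichter and H.~Vinall-Smeeth. An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability. arXiv:2611.03579, 2026.

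\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:main}}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:rules}]
The entry of $F(q,\chi,z)F(q',\chi',z')$ at $((u,x),(v,y))$ vanishes unless $u+v=q+q'$. In that case it equals
\[
(-1)^{z\cdot u+z'\cdot(u+q)+\chi\cdot x+\chi'\cdot y}\sum_{x'\in Q}(-1)^{(\chi+\chi')\cdot x'} .
\]
The sum is $2^k$ if $\chi=\chi'$ and $0$ otherwise, which gives the first identity. The second identity is immediate. The third holds because $z\cdot v=z\cdot u+z\cdot q$ when $u+v=q$.

The two conditions that define $\cB$ are preserved by both products and by transposition. The space $\cB$ contains $J$, every $F(q,0,0)$, and the diagonal indicator of the nodes that are not main. The diagonal indicator of the main nodes is $2^{-k}\sum_\chi F(0,\chi,0)$, so $I\in\cD$.

Let $M\in\cB$ and $E=F(q,\chi,z)$ with $\chi\ne0$ and $q$ arbitrary. Every row and column of $E$ sums to zero over each cell, so $ME=EM=0$. On main nodes, $M_{(u,x),(v,y)}$ depends only on $u+v$, so $M\odot E$ is a multiple of $E$. Taking $q=z=0$ and using the three identities shows that $\cD$ is closed under both products and transposition.

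Finally, let $q\ne0$. The products of $E$ with $F(0,\chi',0)$ in either order equal $[\chi=\chi']2^kE$, and their Hadamard product is zero. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:choice}]
We build the two lists separately and greedily. Call a vector \emph{new} if it differs from $0$ and from all vectors already placed in the list under construction.

For the first list, start with any $a_0\neq0$. For $t=1,\dots,T$, choose $b_t$ so that the vectors in $b_t+\{0,a_{t-1}\}$ are new. Then choose $c_t$ so that those in $c_t+\{0,a_{t-1},b_t\}$ are new.

For the second list, start with any $\gamma_0\ne0$. For $t=1,\dots,T$, choose $\alpha_t$, $\beta_t$ and $\gamma_t$ in this order, so that the vectors in
\[
\alpha_t+\{0,\gamma_{t-1}\},\qquad \beta_t+\{0,\gamma_{t-1},\alpha_t,\gamma_{t-1}+\alpha_t\},\qquad \gamma_t+\{0,\alpha_t,\beta_t\}
\]
are new.

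At each choice there are at most four offsets. They are distinct, so the added vectors are distinct. Fewer than $9T$ vectors, including $0$, must be avoided. Hence fewer than $36T\le2^k$ candidates are excluded, and a valid choice exists.
\end{proof}

\end{document}
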